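# Sharp Sample Complexity of Flow Matching without Lipschitz Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching learns a distribution by regressing a velocity field on noisy copies of the data. We determine its worst-case sample complexity up to constant factors. Consider data of norm $O(\sqrt d)$ in $\mathbb R^d$, a well-specified class of fields with metric entropy $H\ge d$, and $m$ noise draws per data point. For sample sizes up to $e^{d/20}$, rectified flow needs
$$\Theta\Big(\big(\sqrt{d/\log H}+d/m\big)\,H\,\varepsilon^{-2p}\Big)$$
data points to reach $W_p$ error $\varepsilon\sqrt d$. Multiplying its loss by the time $t$ replaces $\sqrt{d/\log H}$ by $1$, and for $m\ge d$ the resulting rate is optimal among all estimators. Flow-matching variants are therefore statistically separated. The upper bounds use the standard stochastic sampler, allow misspecification, and contain no Lipschitz or Grönwall factor. The lower bounds also hold for the ODE sampler. With likelihood weighting and fully averaged noise, we bound the squared total variation error at any stopping time by $\varepsilon_{\rm app}+2\log|\mathcal F|/n$, for every target with a second moment.

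## 1 Introduction

Flow matching [2, 3] and diffusion models [4] generate data by following a learned vector field from noise to the target. Both fit this field by least squares. Their variants differ in how they weight the noise levels and in how often each data point is reused with fresh noise.

We study how many data points these methods need when the field belongs to a general class, such as a network with $P$ parameters. Existing bounds [1, 5–8] first estimate the field and then convert its error into a distributional one. They pay powers of the dimension, assume regularity of the fields, or both. Sahoo, Gaur and Aggarwal [1] obtain a fast regression rate, but their Wasserstein bound contains a factor $K$ that is exponential in the Lipschitz constant of the network. Their lower bound concerns the velocity, and they note that their analysis does not separate the variants. This leads to our question:

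> How many samples does flow matching need to learn a distribution, is that number optimal, and does it depend on the variant?

We answer all three parts. The starting point is an identity. For an error field $u=v-v^*$ and the regression residual $\xi$,
$$\mathbb E\big[\langle u,\xi\rangle\mid X_1\big]=\mathbb E\Big[\int_0^1\sqrt{\tfrac{1-t}{2t}}\,\langle u,dW_t\rangle\,\Big|\,X_1\Big],$$
where $X_1$ is a data point and $W$ is a Brownian motion. At a single time, the residual can have variance of order $d$ in one direction. After averaging over time and noise it becomes a martingale term, whose exponential moments do not involve $d$.

**Truncated error along paths.** The identity controls the squared error accumulated along a diffusion path and then truncated at one. This is weaker than $L^2$ control, but it suffices for sampling. Two costs remain: the weight that the loss puts on early times, and the finite number of noise draws. We show that both are unavoidable.

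| Work | Training | Error at most $\varepsilon$ in | Samples |
|---|---|---|---|
| [6], as tabulated in [1] | score matching, depth $D$ | TV, early stopping | $\widetilde O(d^2PD/\varepsilon^5)$ |
| [1] | $m=1$, Lipschitz networks | $W_2/\sqrt d$ | $\widetilde O(K^2L_\ell^2P/(d\varepsilon^2))$ |
| **Theorem 2** | rectified flow, $m=1$ | $W_p/\sqrt d$ | $\Theta(dH/\varepsilon^{2p})$ |
| **Theorem 2** | rectified flow, $m\ge d$ | $W_p/\sqrt d$ | $\Theta(\sqrt{d/\log H}\,H/\varepsilon^{2p})$ |
| **Theorem 2** | weight $t$, $m\ge d$ | $W_p/\sqrt d$ | $\Theta(H/\varepsilon^{2p})$, minimax |
| **Theorem 3** | likelihood weight, $m=\infty$ | TV, early stopping | $2H/\varepsilon^2$, minimax order |

*Table 1. Sample sizes for the statistical term. Here $L_\ell$ is the loss constant of [1]. For networks, $H=\widetilde O(PD)$.*

Our contributions are:

- We prove a Wasserstein oracle inequality for general classes of measurable fields (Theorem 2(a)).
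- We match it in dimension, entropy, noise draws, weight and accuracy (Theorem 2(b)). Rectified flow is suboptimal by a polynomial factor, however many noise draws it uses.
- We identify a minimax optimal variant. Without further assumptions, the optimal exponent is $\varepsilon^{-2}$ in $W_1$ and $\varepsilon^{-4}$ in $W_2$ (Theorem 2(c)).
- We give a total variation bound that depends on neither the dimension nor the stopping time (Theorem 3).

## 2 Preliminaries

Let $X_0\sim\mathcal N(0,I_d)$, $X_1\sim\pi$ and $t\sim\mathrm{Uniform}[0,1]$ be independent. Set
$$X_t=(1-t)X_0+tX_1,\quad Z=X_1-X_0,\quad v^*(x,t)=\mathbb E[Z\mid X_t=x,t],\quad \xi=Z-v^*(X_t,t).$$
Fields inside expectations are evaluated at $(X_t,t)$. The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$.

**Algorithm 1 (Flow matching with weight $\lambda$ and $m$ noise draws).**

1. Draw $n$ independent data points $X_1^1,\dots,X_1^n$ from $\pi$.
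2. For each one, draw $m$ independent pairs $(X_0,t)$. Let $\hat{\mathbb E}_m$ denote the average over the $nm$ triples.
3. Choose $\hat v\in\mathcal F$ to minimize, exactly or approximately, $\hat{\mathcal L}_m(v)=\hat{\mathbb E}_m\,\lambda(t)\|v-Z\|^2$.
4. With $v=\hat v$ and $\sigma_t=\sqrt{2t(1-t)}$, solve
$$dU_t=2t\,v(U_t/t,t)\,dt+\sigma_t\,dW_t,\qquad U_0=0.\tag{1}$$
Return $U_1$, whose law we call $\hat\pi$.

We allow $m=\infty$, where $\hat{\mathbb E}_\infty$ is the conditional expectation of $\hat{\mathbb E}_1$ given the data. Equation (1) is the reverse diffusion of [4], written in terms of the velocity.

**Example.** Rectified flow has $\lambda\equiv1$, and the training procedure of [1] has $m=1$. The likelihood weight [10] is $\lambda(t)=t/(1-t)$.

For the analysis we place all noise levels on one path, as in stochastic localization [21]. Take a Brownian motion $\widetilde W$ independent of $X_1$ and define the *true path*
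$$U_t=t^2X_1+(1-t)^2\int_0^t\frac{\sigma_r}{(1-r)^2}\,d\widetilde W_r,\qquad Y_t=U_t/t.$$
The noise term has covariance $t^2(1-t)^2I$. Hence $(Y_t,X_1)$ has the law of $(X_t,X_1)$ for each $t$, and $U_1=X_1$. Moreover, $U_t/(1-t)^2$ is a Brownian motion with drift $X_1$, observed at time $t^2/(1-t)^2$. The posterior of $X_1$ given the past of $U$ therefore depends only on $U_t$.

Put $a_t=\sqrt{2t/(1-t)}$ and $\xi_t=(X_1-Y_t)/(1-t)-v^*(Y_t,t)$. Differentiation gives
$$dU_t=2t\,v^*(Y_t,t)\,dt+\sigma_t\,dW_t,\qquad dW_t:=d\widetilde W_t+a_t\xi_t\,dt.\tag{2}$$
The process $W$ is adapted to $U$, and $\xi_t$ has mean zero given the past of $U$. By Lévy's characterization, $W$ is a Brownian motion in the filtration of $U$. Fields inside path integrals are evaluated at $(Y_t,t)$.

## 3 Assumptions

Fix $B\ge2$ and $H\ge3$. No smoothness is required of the target or of the fields.

**Assumption 1 (Data distribution).** $\mathbb E\exp(\|X_1\|^2/B^2)\le e^d$.

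*Remark.* This covers every distribution on $[-B,B]^d$. It also covers the sub-Gaussian targets of [1], with $B$ independent of $d$.

**Assumption 2 (Weight).** The function $\lambda$ is nondecreasing and $t\le\lambda(t)\le1$.

**Assumption 3 (Function class).** Every $v\in\mathcal F$ is measurable and satisfies
$$\|v(x,t)\|\le B\sqrt d+\|x\|.\tag{3}$$
There is a subset $\mathcal F_0\subseteq\mathcal F$ with $\log|\mathcal F_0|\le H$ such that each $v\in\mathcal F$ has some $v_0\in\mathcal F_0$ with $\|v-v_0\|\le(1+\|x\|)/(nd)$ everywhere.

*Remark.* For the networks of [1], the parameter Lipschitz bound proved there gives $H=\widetilde O(PD)$. Weight bounds enter only through logarithms. Condition (3) can be enforced by projecting the output onto a ball of radius $CB\sqrt d$. For $n\le e^d$, Lemma 5 shows that the approximation error then becomes at most $2\varepsilon_{\rm app}+CB^2/n$.

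We define
$$\varepsilon_{\rm app}=\inf_{v\in\mathcal F}\mathbb E\,\lambda(t)\|v-v^*\|^2,\qquad \varepsilon_{\rm opt}=\mathbb E\Big[\hat{\mathcal L}_m(\hat v)-\inf_{\mathcal F}\hat{\mathcal L}_m\Big].$$
Neither is assumed small. The rate is governed by
$$t_H=\min\Big\{1,\sqrt{\tfrac{\log H}{d}}\Big\},\qquad \kappa=\sup_{t_H\le t\le1}\frac{\lambda(t)}t,\qquad \rho=\kappa+\frac dm.$$

## 4 Main Result

### 4.1 Prior Result

**Theorem 1 ([1]).** Under the assumptions of [1], empirical risk minimization (ERM) with $m=1$ and $n=\widetilde O(L_\ell^2P/\varepsilon^2)$, followed by the ODE sampler, gives $W_2\le CK(\varepsilon+\sqrt{\varepsilon_{\rm app}})$ with high probability. Here $K=\exp(\int_0^1L_t\,dt)$, and $L_t$ is the spatial Lipschitz constant of the network.

The factor $K$ comes from the stability estimate of [9]. The bound on it available in [1] can be doubly exponential in the depth. Our proofs do not use this result.

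### 4.2 Error Decomposition

For $u=v-v^*$, define the *truncated path error*
$$\mathcal E(v)=\mathbb E\min\Big\{1,\int_0^1t\,\|u(Y_t,t)\|^2\,dt\Big\}.$$

**Proposition 1 (Sampling error).** Under Assumption 1 and (3), the output law $\pi^v$ of (1) satisfies, for every $p\ge1$,
$$W_p^p(\pi^v,\pi)\le C_p(B\sqrt d)^p\sqrt{\mathcal E(v)}.$$

The proof is in Appendix D.

**Proposition 2 (Error decomposition).** Let $t_0=t_H/(7B)$. Then
$$\tfrac1{16}\mathcal E(v)\le\hat{\mathcal L}_m(v)-\hat{\mathcal L}_m(v^*)+T_{\rm data}(v)+T_{\rm noise}(v)+T_{\rm early}(v),$$
where
$$\begin{aligned}
T_{\rm data}&=\tfrac1{16}\mathcal E(v)-\hat{\mathbb E}_\infty\lambda\big(\tfrac14\|u\|^2-2\cdot\mathbf 1_{t\ge t_0}\langle u,\xi\rangle\big),\\
T_{\rm noise}&=\hat{\mathbb E}_\infty\lambda\big(\tfrac34\|u\|^2-2\langle u,\xi\rangle\big)-\hat{\mathbb E}_m\lambda\big(\|u\|^2-2\langle u,\xi\rangle\big),\\
T_{\rm early}&=\hat{\mathbb E}_\infty\lambda\mathbf 1_{t<t_0}\big(2\langle u,\xi\rangle-\tfrac12\|u\|^2\big).
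\end{aligned}$$

*Proof.* The loss difference equals $\hat{\mathbb E}_m\lambda(\|u\|^2-2\langle u,\xi\rangle)$. So the right side exceeds the left by $\frac12\hat{\mathbb E}_\infty\lambda\mathbf 1_{t\ge t_0}\|u\|^2$. ∎

### 4.3 Our Main Result

Call $(\pi,\mathcal F)$ *admissible* if $v^*\in\mathcal F$, $\log|\mathcal F|\le H$, and Assumptions 1 and 3 hold with $B=B_0$, a sufficiently large universal constant.

**Theorem 2 (Sample complexity of flow matching).** Let $p\ge1$ and $1\le m\le\infty$, and let $\lambda$ satisfy Assumption 2.

**(a)** Under Assumptions 1 and 3, Algorithm 1 satisfies
$$\mathbb E\,W_p^p(\hat\pi,\pi)\le C_p(B\sqrt d)^p\Big[\varepsilon_{\rm app}+\varepsilon_{\rm opt}+B^2\Big(\rho+\frac{\log n}m\Big)\frac Hn\Big]^{1/2}.$$

**(b)** Let $d\ge C$, $H\ge d$ and $\rho H\le n\le e^{d/20}$. For exact ERM with any tie-breaking rule, some admissible pair has
$$\mathbb E\,W_p^p(\hat\pi,\pi)\ge c\,d^{p/2}\sqrt{\rho H/n}.$$
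The fields in this pair are Lipschitz in $x$. The statement also holds when (1) is replaced by the flow ODE.

**(c)** Let $d\ge C$ and $d\le H\le n\le e^{d/20}$. There is a class $\mathcal F$ such that every estimator $\tilde\pi$ has
$$\mathbb E\,W_p^p(\tilde\pi,\pi)\ge c\,d^{p/2}\sqrt{H/n},\qquad \mathbb E\,\mathrm{TV}(\tilde\pi,\pi)\ge c\sqrt{H/n}$$
for some $\pi$ with $(\pi,\mathcal F)$ admissible.

*Proof.* Part (a) follows from Proposition 1, Theorem 4 below and Jensen's inequality. Parts (b) and (c) are proved in Appendix E. ∎

*Remark.* In the range of (b), the worst-case risk of ERM is of order exactly $d^{p/2}\sqrt{\rho H/n}$. It reaches $(\varepsilon\sqrt d)^p$ at $n\asymp\rho H/\varepsilon^{2p}$.

The likelihood weight gives a bound with explicit constants. Write $\mathrm{Aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ and $D_{1/2}=-2\log\mathrm{Aff}$. Then $\mathrm{TV}^2\le1-\mathrm{Aff}^2\le D_{1/2}$.

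**Theorem 3 (Likelihood weight).** Let $\pi$ have a finite second moment, and let $\mathcal F$ be a finite class satisfying (3) for some $B$. Fix $\tau\in(0,1)$, and take $m=\infty$ and $\lambda(t)=\frac t{1-t}\mathbf 1_{t\le\tau}$. Let $\pi_\tau$ be the law of $X_\tau$, and $\hat\pi_\tau$ that of $U_\tau/\tau$ under (1). Then
$$\mathbb E\,\mathrm{TV}^2(\hat\pi_\tau,\pi_\tau)\le\mathbb E\,D_{1/2}(\hat\pi_\tau,\pi_\tau)\le\varepsilon_{\rm app}+\varepsilon_{\rm opt}+\frac{2\log|\mathcal F|}n.$$

The proof is in Section 5.1. Networks are covered by rounding the trained parameters to a net and charging the change in loss to $\varepsilon_{\rm opt}$.

*Remark (A fast rate in $W_2$).* Suppose that $\nu=\pi_\tau$ and $\nu=\hat\pi_\tau$ both satisfy $W_2^2(\cdot,\nu)\le2C_T\,\mathrm{KL}(\cdot\|\nu)$. The divergences of their normalized geometric mean from the two laws sum to $D_{1/2}$. The triangle inequality then gives $W_2^2\le4C_TD_{1/2}$. This is an $\varepsilon^{-2}$ rate for unnormalized $W_2$ with no explicit dimension factor.

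## 5 Statistical Error

We first prove the identity from the introduction, and then bound the three terms of Proposition 2. We repeatedly use a consequence of Jensen's inequality: for at most $e^H$ random variables $T_v$,
$$\mathbb Ee^{\theta T_v}\le1\ \text{ for all }v\quad\Longrightarrow\quad\mathbb E\max_vT_v\le H/\theta.\tag{4}$$

### 5.1 Martingale form of the residual

**Lemma 1.** If $\mathbb E\|X_1\|^2<\infty$ and $\mathbb E[\|h\|^2/t]<\infty$, then
$$\mathbb E[\langle h,\xi\rangle\mid X_1]=\mathbb E\Big[\int_0^1a_t^{-1}\langle h,dW_t\rangle\,\Big|\,X_1\Big].$$

*Proof.* By (2),
$$\int_0^1a_t^{-1}\langle h,dW_t\rangle=\int_0^1a_t^{-1}\langle h,d\widetilde W_t\rangle+\int_0^1\langle h,\xi_t\rangle\,dt.$$
The first term on the right is a square-integrable martingale in the filtration generated by $X_1$ and $\widetilde W$. It therefore has mean zero given $X_1$. For the second term, use Fubini's theorem and the equality in law of $(Y_t,X_1)$ and $(X_t,X_1)$. ∎

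*Proof of Theorem 3.* Fix $v$ and let $M=\int_0^\tau a_t\langle u,dW_t\rangle$, with quadratic variation $[M]$. On $[0,\tau]$ we have $\lambda=a_t^2/2$. By Lemma 1, the excess loss of one data point is
$$A_v(X_1)=\mathbb E\big[\tfrac12[M]-M\mid X_1\big].$$
Jensen's inequality gives $\mathbb Ee^{-A_v/2}\le\mathbb Ee^{M/2-[M]/4}$. By Lemma 6, the right side is the affinity between the true and generated path laws.

Affinity can only increase on passing to a marginal. Thus $\mathbb Ee^{-A_v/2}\le e^{-D_v/2}$, where $D_v$ is the divergence $D_{1/2}$ between the two laws at time $\tau$. Apply (4) to $T_v=D_v-\frac1n\sum_iA_v(X_1^i)$ with $\theta=n/2$. The proof is completed by
$$\mathbb E\big[\hat{\mathcal L}_m(\hat v)-\hat{\mathcal L}_m(v^*)\big]\le\varepsilon_{\rm app}+\varepsilon_{\rm opt},\tag{5}$$
which holds for every $m$ because $\mathbb E\inf\le\inf\mathbb E$. ∎

### 5.2 Uniform bounds over the class

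Assumptions 1–3 hold throughout this subsection.

**Lemma 2.** $\mathbb E\max_{\mathcal F_0}T_{\rm data}\le112B\kappa H/n$.

*Proof.* Let $\kappa'=7B\kappa$. Since $\lambda$ is nondecreasing, $\lambda(t)/t\le\kappa'$ for $t\ge t_0$. Put
$$I=\int_0^1\lambda\|u\|^2dt,\qquad M=\int_{t_0}^1\lambda a_t^{-1}\langle u,dW_t\rangle,$$
so that $[M]\le\kappa'I/2$. By Lemma 1,
$$T_{\rm data}=\tfrac1{16}\mathcal E(v)-\tfrac1n\textstyle\sum_iA(X_1^i),\qquad A(X_1)=\mathbb E[I/4-2M\mid X_1].$$
Take $\theta=1/(16\kappa')$. Jensen's inequality, Cauchy–Schwarz and the exponential supermartingale inequality give
$$\mathbb Ee^{-\theta A}\le\big(\mathbb Ee^{4\theta M-8\theta^2[M]}\big)^{1/2}\big(\mathbb Ee^{8\theta^2[M]-\theta I/2}\big)^{1/2}\le\big(\mathbb Ee^{-\theta I/4}\big)^{1/2}.$$
Now $e^{-\theta I/4}\le1-\frac\theta8\min\{1,I\}$, and $\mathbb E\min\{1,I\}\ge\mathcal E(v)$ because $\lambda(t)\ge t$. Hence $\mathbb Ee^{-\theta A}\le e^{-\theta\mathcal E(v)/16}$. By independence, $\mathbb Ee^{n\theta T_{\rm data}}\le1$, and (4) applies. ∎

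**Lemma 3.** $\displaystyle\mathbb E\max_{\mathcal F_0}T_{\rm noise}\le CB^2\Big(\frac{(d+\log n)H}{nm}+\frac1n\Big)$.

**Lemma 4.** $\mathbb E\max_{\mathcal F_0}T_{\rm early}\le CB^2\kappa H/n$.

Both are proved in Appendix C. Lemma 4 needs no union bound, because at early times the noise itself limits overfitting.

**Theorem 4 (Statistical error).**
$$\mathbb E\,\mathcal E(\hat v)\le32(\varepsilon_{\rm app}+\varepsilon_{\rm opt})+CB^2\Big(\rho+\frac{\log n}m\Big)\frac Hn.$$

*Proof.* Let $v_0\in\mathcal F_0$ approximate $\hat v$ as in Assumption 3. With the envelope $G$ of Lemma 5,
$$\hat{\mathcal L}_m(v_0)\le\hat{\mathcal L}_m(\hat v)+\frac{2\hat{\mathbb E}_mG^2}{nd},\qquad\mathcal E(\hat v)\le2\mathcal E(v_0)+\frac{2\mathbb EG^2}{(nd)^2}.$$
Both corrections have mean at most $CB^2/n$. Apply Proposition 2 to $v_0$, and then use (5) and Lemmas 2–4. ∎

## 6 Schedule-Dependent Constants

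For $\log H\le d$, the factor $\rho$ takes the following values.

| Weight | $\rho$ |
|---|---|
| $\lambda=1$ (rectified flow) | $\sqrt{d/\log H}+d/m$ |
| $\lambda=t^\gamma$, $0<\gamma<1$ | $(d/\log H)^{(1-\gamma)/2}+d/m$ |
| $\lambda=t$ | $1+d/m$ |

By Theorem 2(b), these are differences between the methods themselves. A loss that overweights early times rewards overfitting there. The minimizer can then accept a harmful error at later times in exchange for that reward.

*Remark (Other interpolations).* Consider a Gaussian schedule $\alpha_sX_1+\beta_sX_0$, with $s$ uniform and $t=\alpha_s/(\alpha_s+\beta_s)$ increasing. It equals $(\alpha_s+\beta_s)X_t$. After the corresponding affine change of fields, its loss with $m=\infty$ is ours with $\lambda=\dot\alpha\beta-\alpha\dot\beta$; see also [11]. The sine–cosine schedule gives $\lambda\equiv\pi/2$. On corresponding classes it has the same minimizers as rectified flow, although its loss is larger by a constant factor.

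## 7 Conclusion

In the range of Theorem 2, the worst-case sample complexity of flow matching is $\Theta((\kappa+d/m)H/\varepsilon^{2p})$. Reweighting the loss and reusing each data point make the method minimax optimal.

The upper bounds concern the stochastic sampler in continuous time, and we claim none for the ODE. When $K$ is small, Theorem 1 can be the better $W_2$ bound. The lower bounds use constructed classes, so a particular architecture may behave better. It remains open whether the same separations occur for standard networks trained by gradient descent.

# Appendix

## A Related Work

Among bounds for general classes, the closest to ours are [1, 6, 8]. Gupta et al. [6] observed that an outlier-tolerant score error suffices for sampling, and our truncated error follows that idea. Kumar et al. [8] obtained nearly dimension-free score bounds through a martingale decomposition across noise levels. They assume smoothness and hypercontractivity, which we do not need.

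**Likelihood methods.** The relation between weighted denoising losses and likelihood is developed in [10, 11]. Chewi et al. [14] use it to prove asymptotic efficiency in parametric models. Theorem 3 combines this relation with the affinity argument of [12, 13]; see [23] for risk bounds for variational autoencoders. Reserving part of the quadratic term, as in Proposition 2, is the offset method of [22].

**Approximation-based rates.** The works [15–17] choose networks for smooth or low-dimensional targets. Our results concern a given class. Appendix D adapts the dyadic switching argument of [15]. Stochastic sampling is also used in [17] to avoid Grönwall factors.

**Noise reuse and decision windows.** The role of $m$ is studied for random-feature models in [26]. Our lower bounds use the fact that a diffusion selects a mixture component during a limited window of time [24, 25].

## B Consequences of the Assumptions

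**Lemma 5 (Envelope).** Let $G=B\sqrt d+2\|X_0\|+2\|X_1\|+\|v^*(X_t,t)\|$. Under Assumption 1 and (3), $G$ dominates $\|u\|$, $\|\xi\|$, $\|v-Z\|$ and $1+\|X_t\|$. There is a universal $C_0$ such that, for each fixed $t$ and $\Gamma=2C_0B^2(d+\log n)$,
$$\mathbb EG^q\le C_q(B\sqrt d)^q,\qquad\mathbb E[G^2\mathbf 1_{G^2>\Gamma}]\le C_0B^2/n.$$

*Proof.* The dominations follow from the triangle inequality. Each of the four summands $S$ of $G$ satisfies $\mathbb Ee^{S^2/(CB^2)}\le e^d$. For $v^*$ this follows from conditional Jensen. By convexity, $V=G^2/(C_0B^2)$ satisfies $\mathbb Ee^V\le e^d$.

Hence $\mathbb Ee^{V/d}\le e$, which gives the moments. For $y=2(d+\log n)$ we have $\mathbb E[V\mathbf 1_{V>y}]\le ye^{-y}e^d\le1/n$. ∎

**Lemma 6 (Change of measure).** Suppose $\mathbb E\|X_1\|^2<\infty$ and $v$ satisfies (3). Then (1) has a weak solution, unique in law. Fix $0\le\tau'<\tau<1$. On $[0,\tau]$, let $\mathbb P$ be the true path law, and let $\mathbb Q$ follow the true path until $\tau'$ and (1) afterwards. With $M=\int_{\tau'}^\tau a_t\langle u,dW_t\rangle$,
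$$\mathrm{Aff}(\mathbb P,\mathbb Q)=\mathbb Ee^{M/2-[M]/4}\ge1-2\,\mathbb E\min\{1,[M]\}.$$

*Proof.* The drift in (1) has norm at most $2tB\sqrt d+2\|U_t\|$. Any solution, stopped or not, therefore obeys
$$\sup_{r\le t}\|U_r\|\le e^2\Big(Bt^2\sqrt d+\sup_{r\le t}\Big\|\int_0^r\sigma\,dW\Big\|\Big).\tag{6}$$
Thus $\mathbb E\|U_t/t\|^2\le CB^2d$. The expected energy $\mathbb E\int_0^\tau a_t^2\|v\|^2dt$ is then bounded uniformly over stopping, and it is also finite for the driftless process.

Girsanov's theorem [18, Chapter 7] gives existence, uniqueness in law, and equivalence to the driftless law on $[0,\tau]$. By (6), the solution extends continuously to time $1$. The true path also has finite energy on $[0,\tau]$, so $\mathbb P\ll\mathbb Q$. The ratio of the two densities is $e^{M-[M]/2}$, $\mathbb P$-almost surely. This proves the equality.

Let $M'$ be the martingale stopped when its quadratic variation reaches $1$, and let $A$ be the event that this happens. Put $z=\mathbb E\min\{1,[M]\}$. Then $\mathbb EM'=0$, $\mathbb EM'^2=z$ and $\mathbb P(A)\le z$. Using $1-e^x\le1$ on $A$ and $1-e^x\le-x$ on $A^c$,
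$$1-\mathbb Ee^{M/2-[M]/4}\le\mathbb P(A)+\tfrac12\mathbb E[M'\mathbf 1_A]+\tfrac z4\le2z.\qquad∎$$

## C Proof of the Statistical Error Bound

### C.1 Proof of Lemma 3

For $m=\infty$ we have $T_{\rm noise}\le0$. For finite $m$, define for one triple
$$Q=\lambda\|u\|^2,\qquad y=\lambda(\|u\|^2-2\langle u,\xi\rangle)\mathbf 1_{G^2\le\Gamma}.$$
Then $|y|\le3\Gamma$ and $y^2\le9\Gamma Q$. Take $\theta=1/(36\Gamma)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{-\theta y}\mid X_1]\le\exp\big(-\theta\,\mathbb E[y-Q/4\mid X_1]\big).$$
The $nm$ triples are independent given the data. So (4) yields
$$\mathbb E\max_{\mathcal F_0}\big[\hat{\mathbb E}_\infty(y-Q/4)-\hat{\mathbb E}_my\big]\le\frac{36\Gamma H}{nm}.$$
Removing the indicator costs at most $6\,\mathbb E[G^2\mathbf 1_{G^2>\Gamma}]\le CB^2/n$. ∎

### C.2 Proof of Lemma 4

Fix $t<t_0$. Let $\phi(x\mid y)$ be the density of $\mathcal N(ty,(1-t)^2I)$, and set $\xi(x,y)=(y-x)/(1-t)-v^*(x,t)$. Define
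$$\hat p(x)=\frac1n\sum_i\phi(x\mid X_1^i),\qquad\hat r(x)=\frac1n\sum_i\phi(x\mid X_1^i)\,\xi(x,X_1^i).$$
For every field $u$, the contribution of time $t$ to $T_{\rm early}$ is
$$\lambda(t)\int\big(2\langle u,\hat r\rangle-\tfrac12\|u\|^2\hat p\big)dx\le2\lambda(t)\int\frac{\|\hat r\|^2}{\hat p}\,dx.$$
The summands of $\hat r(x)$ are independent and centered. By convexity, $1/\hat p\le\frac1n\sum_i1/\phi(x\mid X_1^i)$. With $X_1'$ an independent copy of $X_1$, exchangeability gives
$$\mathbb E\int\frac{\|\hat r\|^2}{\hat p}\le\mathbb E\int\frac{\|\hat r\|^2}{\phi(x\mid X_1^1)}\le\frac{\mathbb E\|\xi\|^2}{n^2}+\frac1n\mathbb E\Big[\frac{\phi(X_t\mid X_1)}{\phi(X_t\mid X_1')}\|\xi\|^2\Big].$$

Let $s=t^2/(1-t)^2$. Given $X_1$ and $X_1'$, the density ratio has second moment $e^{3s\|X_1-X_1'\|^2}$. The choice of $t_0$ ensures $6sB^2\le t_H^2/2\le1$. By Assumption 1 and Jensen's inequality,
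$$\big(\mathbb Ee^{3s\|X_1-X_1'\|^2}\big)^{1/2}\le\mathbb Ee^{6s\|X_1\|^2}\le e^{6sB^2d}\le\sqrt H.$$
Cauchy–Schwarz and Lemma 5 now give $\mathbb E\int\|\hat r\|^2/\hat p\le CB^2d\sqrt H/n$. Finally,
$$\int_0^{t_0}\lambda\,dt\le t_H\lambda(t_H)\le\frac{\kappa\log H}d,$$
and $\sqrt H\log H\le H$. ∎

## D Sampling Error

*Proof of Proposition 1.* Let $\tau_j=1-2^{-j}$. Let $\mathbb P_j$ follow the true path until $\tau_j$ and (1) afterwards, and let $\nu_j$ be its terminal law. Then $\nu_0=\pi^v$.

Under each of these laws, and under the true law, the drift has $L^{2p}$ norm at most $C_pB\sqrt d$ at every time. Before the switch this follows from Lemma 5. After the switch it follows from the argument for (6), started at $U_{\tau_j}$. Also $\int_{\tau_j}^1\sigma_t^2dt\le4^{-j}$. Thus $R_j=\|U_1-U_{\tau_j}\|$ satisfies
$$\|R_j\|_{L^{2p}}\le C_pB\sqrt d\,2^{-j}\tag{7}$$
under all these laws. In particular, $W_p(\nu_j,\pi)\to0$.

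The laws $\mathbb P_j$ and $\mathbb P_{j+1}$ agree until $\tau_j$ and have the same dynamics after $\tau_{j+1}$. Between these times, $a_t^2\le2^{j+2}t$. Lemma 6 gives
$$\int\big(\sqrt{d\mathbb P_j}-\sqrt{d\mathbb P_{j+1}}\big)^2\le2^{j+4}\mathcal E(v).$$

For any point $y$, one has $W_p^p(\mu,\nu)\le2^{p-1}\int\|z-y\|^p\,d|\mu-\nu|(z)$ [19, Theorem 6.15]. Apply this conditionally on $U_{\tau_j}=y$. Cauchy–Schwarz and (7) give
$$W_p^p(\nu_j,\nu_{j+1})\le2^{p-1}\int R_j^p\,d|\mathbb P_j-\mathbb P_{j+1}|\le C_p(B\sqrt d\,2^{-j})^p\,2^{j/2}\sqrt{\mathcal E(v)}.$$
Take $p$-th roots and sum over $j$. The series $\sum_j2^{-j(1-1/(2p))}$ converges. ∎

## E Lower Bounds

For Theorem 2(b) we use a target with two independent blocks. In the first, the class can lower the empirical loss by order $\rho H/n$ through overfitting. Every field that does so also has incorrect mixture weights in the second block, at a smaller cost in loss.

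### E.1 Gaussian mixtures

Let $N\le e^{k/8}$. Greedy selection and Hoeffding's inequality give $N$ points of $\{\pm1\}^k$ with pairwise inner products at most $k/2$. Rescale them to vectors $\mu_1,\dots,\mu_N$ of norm $r$. Their pairwise inner products are at most $r^2/2$, and their distances are at least $r$.

Consider the target $\sum_jw_j\mathcal N(\mu_j,I_k)$ with label $J$. Put
$$q_t=t^2+(1-t)^2\in[\tfrac12,1],\qquad\eta_j(x,t)=\Pr(J=j\mid X_t=x,t),\qquad\bar\mu=\textstyle\sum_j\eta_j\mu_j.$$
Gaussian conditioning gives
$$v^*=\frac{2t-1}{q_t}x+\frac{1-t}{q_t}\bar\mu,\qquad\xi=\frac{1-t}{q_t}(\mu_J-\bar\mu)+\frac{\zeta}{\sqrt{q_t}},\qquad\nabla\eta_j=\frac t{q_t}\eta_j(\mu_j-\bar\mu),\tag{8}$$
where $\zeta$ is standard Gaussian and independent of $(J,X_t,t)$.

Since $|2t-1|\le q_t$, these targets and their products below satisfy Assumption 1 and (3) with a universal $B$ whenever $r\le C\sqrt d$. Their velocities are Lipschitz in $x$. Both the ODE and (1), driven by $v^*$, return the mixture exactly.

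**Lemma 7.** Let $\pi$ be such a mixture with $r\ge8\sqrt k$. For any law $\nu$, let $w(\nu)$ list its masses on the Voronoi cells of the means. Then
$$\min\Big\{\frac{W_p^p(\nu,\pi)}{(2\sqrt k)^p},\ \mathrm{TV}(\nu,\pi)\Big\}\ge\mathrm{TV}(w(\nu),w)-e^{-k/2}.$$

*Proof.* We have $\|X_1-\mu_J\|\le2\sqrt k$ except with probability $e^{-k/2}$. On this event, $X_1$ lies in cell $J$, at distance at least $2\sqrt k$ from every other cell. Under any coupling, a sample from $\nu$ lies outside cell $J$ with probability at least $\mathrm{TV}(w(\nu),w)$. ∎

*Proof of Theorem 2(c).* Take $k=d$, $r=8\sqrt d$, $L=\lfloor H\rfloor$ and $N=2L$. For $\omega\in\{\pm1\}^L$, give the $j$-th pair of means the weights $(1\pm\delta\omega_j)/(2L)$, where $\delta=\frac13\sqrt{L/n}$. Let $\mathcal F$ consist of the $2^L$ true velocities.

The weight vectors for $\omega$ and $\omega'$ have total variation distance $\delta\,\mathrm{Ham}(\omega,\omega')/L$. For neighboring sign vectors, the sample laws have KL divergence at most $3n\delta^2/L=1/3$, even if the labels are observed. Assouad's lemma [20, Theorem 2.12] shows that every estimator of the weights has expected total variation error at least $c\delta$ for some $\omega$. Apply this to $w(\tilde\pi)$ and use Lemma 7. The term $e^{-d/2}$ is negligible because $n\le e^{d/20}$. ∎

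### E.2 The decision window

From now on $k=\lfloor d/2\rfloor$, the weights are uniform, and $N$ exceeds a large constant. For $t_1\le1/16$, set $r=\sqrt{\log N}/(2t_1)$. We claim that
$$\mathbb E\max_j\eta_j\le N^{-1/4}\ \text{ at each }t\le t_1,\qquad\mathbb E\max_j\eta_j\ge1-1/N\ \text{ at }t=8t_1.\tag{9}$$

For the first bound, let $\ell_j$ be the density of $\mathcal N(t\mu_j,q_tI)$ relative to $\mathcal N(0,q_tI)$. Writing $\mathbb E_0$ for expectation under the latter law,
$$\mathbb E\max_j\eta_j=\tfrac1N\mathbb E_0\max_j\ell_j\le\tfrac1N\big(\textstyle\sum_j\mathbb E_0\ell_j^2\big)^{1/2}\le N^{-1/2}e^{t^2r^2}.$$
For the second, nearest-mean decoding fails with probability at most $Ne^{-t^2r^2/8}=1/N$.

For $F(x,t)=\mathbb E[f(J)\mid X_t=x,t]$, the process $F(Y_t,t)$ is a bounded martingale. By (2), its quadratic variation grows at rate $\frac{2(1-t)}t\|\nabla F\|^2$. Hence
$$\mathbb E\Big[\frac{2(1-t)}t\|\nabla F\|^2\Big]\le\mathbb Ef(J)^2.\tag{10}$$

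Define fields with disjoint supports by
$$g_j=\nabla\eta_j\,\mathbf 1\{\tfrac12<\eta_j<\tfrac34,\ t_1\le t\le8t_1\},\qquad g=\textstyle\sum_jg_j.$$

**Lemma 8.** We have
$$\|g\|\le32t_1r,\qquad ct_1\le\mathbb E\|g\|^2\le8t_1,\qquad\mathbb E[\langle g,\xi\rangle^2\mid X_t,t]\ge cr^2\|g\|^2.$$
Every bounded field $h$ satisfies $\mathbb E[\langle h,\xi\rangle^4\mid X_t,t]\le Cr^4\|h\|^4$. If $h$ vanishes for $t<t_1$, then
$$\frac{\mathbb E\langle h,\xi\rangle^2}{nm}\le\mathbb E\big(\hat{\mathbb E}_m\langle h,\xi\rangle\big)^2\le\frac Cn\Big(\frac1{t_1}+\frac{r^2}m\Big)\mathbb E\|h\|^2.\tag{11}$$

*Proof.* The uniform bound and the fourth-moment bound follow from (8). Summing (10) over $F=\eta_j$ gives $\mathbb E\|g\|^2\le8t_1$.

For the lower bound, fix $\Phi\in C^2[0,1]$ vanishing on $[0,\frac12]$, with $0\le\Phi''\le\mathbf 1_{(1/2,3/4)}$ and $\Phi(1)>0$. We have $\sum_j\Phi(\eta_j)=\Phi(\max_j\eta_j)$. By (9), its mean increases by at least $\Phi(1)/2$ between $t_1$ and $8t_1$. By Itô's formula, the increase is at most $\mathbb E[\frac{1-t}t\|g\|^2]\le\mathbb E\|g\|^2/t_1$.

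Where $g_j\ne0$, the field $g$ is parallel to $\mu_j-\bar\mu$, and
$$\|\mu_j-\bar\mu\|\ge\langle\mu_j-\bar\mu,\mu_j\rangle/r\ge(1-\eta_j)r/2\ge r/8.$$
There the event $J=j$ has conditional probability above $1/2$. The conditional second-moment bound follows from (8).

Finally, let $\psi=\mathbb E[\langle h,\xi\rangle\mid X_1]$. The middle term of (11) equals
$$\tfrac1n\big[(1-\tfrac1m)\mathbb E\psi^2+\tfrac1m\mathbb E\langle h,\xi\rangle^2\big].$$
Lemma 1, conditional Jensen and the Itô isometry give $\mathbb E\psi^2\le\mathbb E\|h\|^2/(2t_1)$. ∎

The *late block* is the mixture with $N=\lfloor e^{k/8}\rfloor$ and $t_1=1/48$. It has $8\sqrt k\le r\le9\sqrt k$.

### E.3 The gain from overfitting

**Lemma 9.** In the range of Theorem 2(b), suppose $\rho\ge64$, and let $L=\lfloor H\rfloor$. There is a block with $r\le C\sqrt d$, together with $2^L$ smooth compactly supported fields $h_\omega$ bounded by $\sqrt d$, such that with probability at least $c$,
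$$\min_\omega\hat{\mathcal L}_m(v^*+h_\omega)-\hat{\mathcal L}_m(v^*)\le-c\rho H/n.$$

*Proof.* We will split $g=\sum_{j=1}^Lg^j$ into fields with disjoint supports. Put $S_j=\hat{\mathbb E}_m\langle g^j,\xi\rangle$ and $S=\sum_j|S_j|$. We first arrange that, for some $s\le1$,
$$\mathbb ES\ge cs,\qquad\mathbb ES^2\le Cs^2,\qquad s^2\lambda(t_1)/t_1\ge c\rho H/n.\tag{12}$$

*Case 1: $\kappa\ge d/m$.* Here $\kappa\ge32$. Choose $t_1\ge t_H$ with $\lambda(t_1)/t_1\ge\kappa/2$, so that $t_1\le2/\kappa\le1/16$. Take $N=L$, $g^j=g_j$ and $s=\sqrt{L/n}$. Then $r\le\sqrt d/2$, and the third condition in (12) holds.

By (8),
$$\beta_j:=\mathbb E[\langle g_j,\xi\rangle\mathbf 1_{J=j}]=\mathbb E\big[\tfrac{1-t}t\|g_j\|^2\big].$$
Lemma 8 gives $\sum_j\beta_j\ge c$. Let $\hat w_j$ be the empirical frequency of label $j$. Given the set of data points carrying that label, $S_j$ has mean
$$\frac{\beta_j(\hat w_j-1/L)}{(1/L)(1-1/L)}.$$
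Since $n\ge L$, the second and fourth binomial moments give $\mathbb E|\hat w_j-1/L|\ge c/\sqrt{nL}$. Jensen's inequality now yields $\mathbb ES\ge cs$. By (11),
$$\mathbb ES^2\le L\sum_j\mathbb ES_j^2\le\frac{CL}n\Big(1+\frac{t_1r^2}m\Big)\le Cs^2.$$

*Case 2: $d/m>\kappa$.* Here $m\le d/32\le L$. Use the late block and $s=\sqrt{dL/(nm)}$. The third condition in (12) holds because $\lambda(t_1)\ge t_1$.

Partition $[t_1,8t_1]$ into $L$ intervals that carry equal shares of $\mathbb E\|g\|^2$. Let $g^j$ be the restriction of $g$ to the $j$-th interval. Lemma 8 gives
$$\mathbb ES_j^2\asymp\frac d{nmL},\qquad\mathbb E\langle g^j,\xi\rangle^4\le\frac{Cd^3}L.$$
In particular, $\mathbb ES^2\le Cs^2$.

At least half of the intervals have length at most $1/L$. Fix such an interval and one data point. Let $z_1,\dots,z_m$ be the values of $\langle g^j,\xi\rangle$ on its draws, and let $n_*$ count its times that fall in the interval. Then $(\sum_lz_l)^4\le n_*^3\sum_lz_l^4$. The count among draws other than $l$ is independent of $z_l$, and is binomial with mean at most $1$. Therefore $\mathbb E(\sum_lz_l)^4\le Cmd^3/L$.

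Summing over the independent data points and using $s\le1$,
$$\mathbb ES_j^4\le3(\mathbb ES_j^2)^2+\frac{Cd^3}{n^3m^3L}\le C\Big(\frac d{nmL}\Big)^2.$$
Hölder's inequality gives $\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}/(\mathbb ES_j^4)^{1/2}\ge cs/L$. This completes (12).

*Construction of the fields.* For $\omega\in\{\pm1\}^L$, set $h_\omega=\frac\alpha{\lambda(t)}\sum_j\omega_jg^j$. Since the supports are disjoint,
$$\min_\omega\hat{\mathcal L}_m(v^*+h_\omega)-\hat{\mathcal L}_m(v^*)=\alpha^2\,\hat{\mathbb E}_m[\|g\|^2/\lambda]-2\alpha S.$$
The Paley–Zygmund and Markov inequalities show that, with probability at least $c$, both $S\ge cs$ and $\hat{\mathbb E}_m[\|g\|^2/\lambda]\le Ct_1/\lambda(t_1)$.

Take $\alpha=c_1s\lambda(t_1)/t_1$ with $c_1$ small. On this event, the loss difference is at most $-cs^2\lambda(t_1)/t_1$. Also $\|h_\omega\|\le32c_1sr\le\sqrt d$.

Finally, approximate each $h_\omega$ in $L^2$ of the law of $(X_t,t)$ by a smooth compactly supported field with the same uniform bound. The finitely many empirical losses converge in $L^1$, so the conclusion persists with smaller constants. ∎

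### E.4 A cheap but harmful error

**Lemma 10.** Let $\pi'$ be the late block, with velocity $v'$, and let $0<\delta\le1/2$. There is a mixture $\pi^\delta$ with the same means, and with velocity $v^\delta$, such that
$$W_p^p(\pi^\delta,\pi')\ge(2\sqrt k)^p\big(\tfrac\delta4-2e^{-k/2}\big),\qquad\mathbb E\big|\hat{\mathcal L}_m(v^\delta)-\hat{\mathcal L}_m(v')\big|\le C\delta^2+C\delta\sqrt{\frac{1+d/m}n}.$$
The data in the second bound are drawn from $\pi'$.

*Proof.* For signs $\chi_j$, put
$$\bar\chi=\tfrac1N\textstyle\sum_j\chi_j,\qquad F=\sum_j\chi_j\eta_j,\qquad V=\sum_j\chi_j\eta_j(\mu_j-\bar\mu).$$
Under independent uniform signs, $\bar\chi^2$ has mean $1/N$, and $\|V\|^2$ has mean at most $4r^2\max_j\eta_j$. By (9) and Markov's inequality, we can fix signs with
$$|\bar\chi|\le\tfrac12,\qquad\mathbb E[\|V\|^2\mathbf 1_{t<t_1}]\le8r^2N^{-1/4}\le C/d.$$

Give $\pi^\delta$ weights proportional to $1+\delta\chi_j$. This raises the mean of $\chi_J$ by $\delta(1-\bar\chi^2)/(1+\delta\bar\chi)\ge\delta/2$. The weights therefore move by at least $\delta/4$ in total variation. They are within $e^{-k/2}$ of $w(\pi^\delta)$, so Lemma 7 proves the first claim.

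By (8), the difference $b=v^\delta-v'$ is
$$b=\frac{1-t}{q_t}\,\frac{\delta V}{1+\delta F}=\frac{1-t}t\,\frac{\delta\nabla F}{1+\delta F}.$$
The first form gives $\mathbb E[\|b\|^2\mathbf 1_{t<t_1}]\le C\delta^2/d$. The second form and (10) give $\mathbb E[\|b\|^2\mathbf 1_{t\ge t_1}]\le C\delta^2$.

The loss difference is $\hat{\mathbb E}_m\lambda\|b\|^2-2\hat{\mathbb E}_m\langle\lambda b,\xi\rangle$. Its quadratic term has mean at most $C\delta^2$. By (11), the part of the linear term with $t\ge t_1$ has second moment at most $C\delta^2(1+d/m)/n$. The remaining part has second moment at most $Cr^2\mathbb E[\|b\|^2\mathbf 1_{t<t_1}]/n\le C\delta^2/n$. ∎

### E.5 Proof of Theorem 2(b)

If $\rho<64$, the claim follows from part (c). Otherwise, let $\pi$ be the product of the block from Lemma 9 and the late block. If $d$ is odd, append a standard Gaussian coordinate, and give every field the exact velocity in that coordinate. The true velocity is $(v^*,v')$, where $v^*$ now denotes the velocity of the first block. Define
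$$\mathcal F=\{(v^*,v')\}\cup\{(v^*+h_\omega,\,v^\delta):\omega\in\{\pm1\}^L\},\qquad\delta=c_2\sqrt{\rho H/n}.$$
This class has at most $2^L+1\le e^H$ elements, and $(\pi,\mathcal F)$ is admissible.

The empirical loss is a sum over the blocks. By Lemma 9, with probability at least $c$, some $\omega$ lowers the loss of the first block by $c\rho H/n$. By Lemma 10, the expected absolute change in the second block is at most $Cc_2\rho H/n$. For small $c_2$, Markov's inequality shows that the total change is negative with probability at least $c/2$.

On that event, every empirical minimizer has second component $v^\delta$. The second block evolves autonomously under both (1) and the ODE, and its output law is $\pi^\delta$. Projection onto this block does not increase $W_p$. Lemma 10 and $n\le e^{d/20}$ therefore give
$$W_p^p(\hat\pi,\pi)\ge(2\sqrt k)^p\big(\tfrac\delta4-2e^{-k/2}\big)\ge c\,d^{p/2}\sqrt{\rho H/n}.$$
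Taking expectations completes the proof. ∎
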